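\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\spanof}{span}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
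\newtheorem{lemma}[theorem]{Lemma}
\title{Tight lower bounds for first-order operator scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a tight oracle lower bound for operator scaling, a central application of geodesically convex optimization. If the normalized log-capacity of a completely positive map is at least $-\Delta$, then every deterministic algorithm needs $\Omega(\Delta/\eps^{3/2})$ evaluations of the map and its adjoint, in the worst case over dimensions, to reach marginal error $\eps$. This rate is attainable. Matrix scaling, the commutative case, needs only $O((\Delta/\eps)\log(\Delta/\eps))$ evaluations. Noncommutativity therefore changes the exponent of the complexity.

Earlier oracle lower bounds for geodesically convex optimization use purpose-built functions that are not scaling objectives. Our hard instances are two free-fermion states on a ring that differ in the sign of one edge. One has large capacity, the other cannot be scaled, and each query explores one more step around the ring. A black-box reduction based on quantum error-correcting codes handles arbitrary queries. The bound extends to randomized and parallel algorithms under arbitrarily small oracle error. A second construction shows that randomized algorithms with an exact oracle need $n^{1/3}$ queries in dimension $n$, already for constant $\eps$ and $\Delta=n^2$.
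\end{abstract}

\tableofcontents

\section{Introduction}
We study operator scaling as a problem in geodesically convex (g-convex) optimization. Let $M_n$ denote the complex $n\times n$ matrices, $\cP_n$ the positive definite ones, and $\tau=\frac1n\tr$ the normalized trace. An instance is a \emph{state} $\rho$: a positive semidefinite operator of trace one on $\CC^n\otimes\CC^n$. Writing $\rho(Z)=\tr(\rho Z)$, the problem is
\begin{equation}\tag{P}\label{eq:P}
\inf_{X,Y\in\cP_n}f_\rho(X,Y),\qquad
f_\rho(X,Y)=\log\rho(X\otimes Y)-\tau(\log X)-\tau(\log Y).
\end{equation}
The objective is g-convex for the affine-invariant metric. For diagonal $\rho,X,Y$, problem \eqref{eq:P} is matrix scaling, and its geometry is flat.

Operator scaling was introduced by \citet{Gur04}. It underlies algorithms for noncommutative rank \citep{GGOW20}, Brascamp--Lieb constants \citep{GGOW18} and matrix normal estimation \citep{FORW26}. It is also the two-party case of tensor scaling and the model for noncommutative optimization \citep{BFGOWW19}.

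Negative curvature is known to make g-convex optimization harder in the worst case. We ask whether the difficulty reaches this application: is operator scaling harder than matrix scaling for every first-order method?

\subsection{Instances, oracles, and query complexity}
A state determines positive linear maps $\Phi,\Psi:M_n\to M_n$ by
\[
\rho(X\otimes Y)=\tau(X\Phi(Y))=\tau(\Psi(X)Y).
\]
One can write $\Phi(Y)=\sum_iK_iY^{\top}K_i^*$, which is the usual completely positive map up to a transpose. The \emph{gap} of $\rho$ is
\begin{equation}\tag{gap}
\Delta(\rho)=f_\rho(I,I)-\inf f_\rho=-\frac1n\log\inf_{Y\in\cP_n}\frac{\det\Phi(Y)}{\det Y}.
\end{equation}
The last infimum is Gurvits's capacity. Let $\rho^A,\rho^B$ be the partial traces of the scaled state $(X\otimes Y)^{1/2}\rho\,(X\otimes Y)^{1/2}/\rho(X\otimes Y)$; thus $n\rho^A=X^{1/2}\Phi(Y)X^{1/2}/\rho(X\otimes Y)$. The goal is to make both nearly uniform, as measured by
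\begin{equation}\tag{marginal error}
\err_\rho(X,Y)=\tfrac12\tr|\rho^A-I/n|+\tfrac12\tr|\rho^B-I/n|.
\end{equation}

The \emph{first-order oracle} answers a query $(X,Y)\in\cP_n\times\cP_n$ with the exact pair $(\Phi(Y),\Psi(X))$. This is equivalent to the value and Riemannian gradient of $f_\rho$. A deterministic algorithm computes each query from the known parameters and the earlier answers, by an arbitrary rule.

The \emph{query complexity} $T_{\eps,\Delta}$ is the least $T$ with the following property: in every dimension, some deterministic algorithm makes a query of error at most $\eps$ among its first $T$, whenever $\Delta(\rho)\le\Delta$. Restricting to diagonal states defines $T^{\mathrm{diag}}_{\eps,\Delta}$, the complexity of matrix scaling by matrix--vector products.

\subsection{Earlier bounds and the main results}
The operator Sinkhorn iteration gives $T_{\eps,\Delta}=O(\Delta/\eps^2)$, by the capacity argument of \citet{Gur04} and \citet{GGOW20} together with Pinsker's inequality. More general first-order methods are developed by \citet{BFGOWW19} and \citet{DSW26}, and a second-order method by \citet{AGLOW18}.

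Curvature-dependent oracle lower bounds begin with \citet{HM21} and \citet{CB22,CB23}. For Lipschitz g-convex functions on hyperbolic space, \citet{C26} and \citet{Wu26} proved that the curvature factor multiplies the Euclidean complexity. These results do not constrain algorithms for \eqref{eq:P}, because their hard functions are assembled from bumps, distances to convex sets, or infimal convolutions. Structured subclasses can indeed escape the penalty, as horospherically convex functions do \citep{LLN24,CK25}. The known geometric obstacles for scaling problems concern particular families of methods, namely those relying on diameter or margin bounds \citep{FR21} or on self-concordant barriers \citep{CNW26}. We know of no earlier lower bound separating operator scaling from matrix scaling for all first-order methods.

\begin{theorem}[Tight lower bound]\label{thm:main}
Let $\Delta\ge1$ and $0<\eps\le1/300$, and put
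\[
T=\left\lfloor\frac{\Delta}{180\,\eps^{3/2}}\right\rfloor.
\]
There is a dimension $n$, with $\log n=O(T\log(1/\eps))$, in which every deterministic algorithm admits a state $\rho$ such that $\Delta(\rho)\le\Delta$ and its first $T$ queries all have error greater than $\eps$. Moreover, the same $T$ answers arise from a state for which every pair $(X,Y)$ has error greater than $\eps$.
\end{theorem}

The last sentence says that even detecting the existence of a good scaling is hard. To calibrate the theorem we prove two upper bounds, which combine known techniques.

\begin{proposition}[Upper bounds]\label{prop:upper}
For $\Delta\ge1$ and $0<\eps\le1/2$, we have $T_{\eps,\Delta}=O(\Delta/\eps^{3/2})$ and $T^{\mathrm{diag}}_{\eps,\Delta}=O((\Delta/\eps)\log(\Delta/\eps))$.
\end{proposition}

In the range of Theorem~\ref{thm:main}, we thus obtain
\begin{equation}\tag{separation}
T_{\eps,\Delta}=\Theta\!\left(\frac{\Delta}{\eps^{3/2}}\right),
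\qquad
T^{\mathrm{diag}}_{\eps,\Delta}=O\!\left(\frac\Delta\eps\log\frac\Delta\eps\right).
\end{equation}

Two further theorems concern randomization and dimension. Write $A\approx_\delta B$ if $e^{-\delta}B\preceq A\preceq e^\delta B$. A \emph{$\delta$-accurate oracle} returns matrices $\approx_\delta\Phi(Y)$ and $\approx_\delta\Psi(X)$, and its errors may depend on the history. Randomized algorithms are assumed measurable.

\begin{theorem}[Randomized and parallel algorithms]\label{thm:noisy}
Take $\Delta,\eps,T$ as in Theorem~\ref{thm:main}, and any $\delta>0$ and $K\ge1$. There are a random state with $\Delta(\rho)\le\Delta$ and a $\delta$-accurate oracle against which every randomized algorithm making $K$ queries in $T$ adaptive rounds reaches error at most $\eps$ with probability at most $1/10$.
\end{theorem}

\begin{theorem}[Polynomial dimension]\label{thm:poly}
Let $n\to\infty$ through multiples of $6$. There is a random state in dimension $n$, with $\Delta(\rho)\le n^2$, against which every randomized algorithm making $\lfloor n^{1/3}\rfloor$ exact queries reaches error at most $1/4$ with probability $o(1)$.
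\end{theorem}

In particular, no number of queries polylogarithmic in $n$ and $\Delta$ suffices, even at constant accuracy.

\subsection{Construction and main ideas}
\paragraph{Subalgebras as information submanifolds.}
We adopt the two-stage plan of \citet{C26}: confine the answers to nested totally geodesic submanifolds, and then hide those submanifolds in a larger space. Here both stages must stay within the class \eqref{eq:P}. Our submanifolds consist of the positive definite elements of nested matrix algebras.

\paragraph{A covariance matrix as the worst function.}
The Euclidean worst quadratic has a tridiagonal Hessian \citep{Nes04}. We use a cyclic version as the \emph{covariance} of a fermionic state, and give the even sites to $X$ and the odd sites to $Y$. Each site is occupied with probability $(1+\mu)/2$, where $\mu\asymp\eps$, except for one impurity. The impurity is tuned to create a null vector, and this forces error at least $\mu$ at every point.

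\paragraph{Why the exponent is $3/2$.}
The null vector decays by a factor of about $e^{-2\sqrt\mu}$ per site. Flipping an edge at distance $d$ from the impurity destroys it, but only by an amount of order $e^{-4d\sqrt\mu}$. The logarithm of this amount enters the gap with weight $O(\mu)$. So a gap of order $\mu^{3/2}d$ buys $d$ queries. Informally, the algorithm must follow a valley of slope $\mu$ and length $\Delta/\mu$, and each unit of length costs $\mu^{-1/2}$ queries. This parallels the multiplicative penalty on hyperbolic space.

\paragraph{Hiding a subalgebra.}
The lifting of \citet[Section~5]{C26} corrects a projected function by a $\log\cosh$ term. That term is a special case of the change in log-determinant under a conditional expectation, and in this form the lifting preserves scaling objectives. To keep queries blind to the unexplored algebra, we use the codes of \citet{KLV00} in place of orthogonal directions.

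\paragraph{Organization.}
Section~\ref{sec:background} collects background. Section~\ref{sec:ring} builds the hard instances, and Section~\ref{sec:reduction} proves Theorems~\ref{thm:main} and~\ref{thm:noisy}. Sections~\ref{sec:poly} and~\ref{sec:upper} prove Theorem~\ref{thm:poly} and Proposition~\ref{prop:upper}.

\section{Background}\label{sec:background}
\subsection{Subalgebras and conditional expectations}
All subalgebras contain $I$ and are closed under adjoints. For a subalgebra $\cC\subseteq M_D$, let $\E_\cC$ be the orthogonal projection onto $\cC$. Equivalently, $\E_\cC(Z)$ is the average of $u^*Zu$ over the unitaries $u$ commuting with $\cC$.

A linear map $\Theta:M_D\to M_n$ is \emph{bistochastic} if it is completely positive, unital, and preserves $\tau$. The maps $\E_\cC$ are examples. The adjoint, defined by $\tau(\Theta^\dagger(X)a)=\tau(X\Theta(a))$, is again bistochastic. The operator Jensen inequality $\log\Theta(X)\succeq\Theta(\log X)$ \citep{Bha07} gives
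\begin{equation}\tag{Jensen}\label{eq:jensen}
\tau(\log\Theta(X))\ge\tau(\log X)\qquad(X\succ0).
\end{equation}

\subsection{Deficiency}
The standard obstruction to scaling is measured by
\[
\dfc(\rho)=\max\{\tau(P)+\tau(Q)-1:\ P,Q\text{ orthogonal projections},\ \rho(P\otimes Q)=0\}.
\]
\begin{lemma}[Deficiency forces error]\label{lem:def}
For all $X,Y\in\cP_n$, we have $\err_\rho(X,Y)\ge\dfc(\rho)$.
\end{lemma}
\begin{proof}
Take an optimal pair $P,Q$. Let $P',Q'$ project onto the ranges of $X^{-1/2}P$ and $Y^{-1/2}Q$. The scaled state vanishes on $P'\otimes Q'$. Since $P'\otimes I+I\otimes Q'\preceq I+P'\otimes Q'$, we get $\tr(\rho^AP')+\tr(\rho^BQ')\le1$. Now add the inequality $\frac12\tr|\rho^A-I/n|\ge\tau(P)-\tr(\rho^AP')$ to its counterpart for $\rho^B$.
\end{proof}

\subsection{Quasi-free states}
We recall the facts we need about free fermions; see \citet{DFP08}. For a matrix $z$ on a Hilbert space $V$, let $\Lambda(z)=\bigoplus_j\Lambda^jz$ be the induced matrix on the exterior algebra $\Lambda V$. The map $\Lambda$ respects products and adjoints, and $\Lambda(x\oplus y)=\Lambda(x)\otimes\Lambda(y)$.

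Let $0\preceq C\preceq I$ have eigenvalues $c_i$. An orthonormal eigenbasis gives a basis of $\Lambda V$ indexed by subsets $S$. The \emph{quasi-free state} $\omega_C$ is diagonal in this basis, with entries $\prod_{i\in S}c_i\prod_{i\notin S}(1-c_i)$. Expansion in principal minors gives
\begin{equation}\tag{determinant formula}\label{eq:det}
\omega_C(\Lambda(z))=\det(I+C(z-I)).
\end{equation}
If $0\prec C\prec I$, then $\omega_C=\det(I-C)\,\Lambda(z)$ with $z=C(I-C)^{-1}$. Differentiating $\omega_{C_0}(\Lambda(z^s))$ at $s=0$ gives $\omega_{C_0}(\log\Lambda(z))=\tr(C_0\log z)$. Hence, for $0\prec C,C_0\prec I$, the relative entropy $\mathrm D(\sigma\Vert\omega)=\tr\sigma(\log\sigma-\log\omega)$ satisfies
\begin{equation}\tag{entropy}\label{eq:entropy}
\begin{split}
\mathrm D(\omega_{C_0}\Vert\omega_C)={}&\tr C_0(\log C_0-\log C)\\
&+\tr(I-C_0)\bigl(\log(I-C_0)-\log(I-C)\bigr).
\end{split}
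\end{equation}
Finally, for positive definite states $\sigma,\omega$ and Hermitian $Z$, the Golden--Thompson inequality and the Gibbs variational principle give
\begin{equation}\tag{Gibbs}\label{eq:gibbs}
\log\omega(e^Z)\ge\log\tr e^{\log\omega+Z}\ge\sigma(Z)-\mathrm D(\sigma\Vert\omega).
\end{equation}

\section{Fermions on a ring}\label{sec:ring}
\subsection{The two hard instances}
Fix integers $d\ge2$ and $h\ge50$, and set
\begin{equation}\tag{parameters}
\begin{gathered}
\mu=\frac1{2h+1},\qquad p=\frac{1+\mu}2,\qquad q=\frac{1-\mu}2,\\
\kappa=2\operatorname{artanh}\sqrt\mu,\qquad t=\sqrt\mu\tanh(\kappa d).
\end{gathered}
\end{equation}
Then $q\cosh\kappa=p$ and $q\sinh\kappa=\sqrt\mu$.

Consider the cycle $\mathbb Z/2d\mathbb Z$, and let $|j|$ be the distance from site $j$ to site $0$. Let $A$ and $B$ be its even and odd sites. Let $W^+$ be its adjacency matrix, and obtain $W^-$ by giving the edge $\{d-1,d\}$ weight $-1$. With $e_0$ the basis vector of site $0$, define
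\begin{equation}\tag{covariances}
C_0^\pm=pI-\tfrac q2W^\pm,\qquad C^\pm=C_0^\pm-te_0e_0^*.
\end{equation}
The operator norms of $W^+$ and $W^-$ are $2$ and $2\cos(\pi/2d)$. Hence $\mu I\preceq C_0^\pm\preceq I$ and $C_0^-\prec I$.

\begin{lemma}[The impurity]\label{lem:impurity}
The matrix $C^+$ is positive semidefinite and has a null vector with positive entries. The matrix $C^-$ is positive definite, and
\begin{equation}\label{eq:green}
G(s):=e_0^*(C_0^-+sI)^{-1}e_0\le(\mu+s)^{-1/2}\qquad(s\ge0).
\end{equation}
\end{lemma}
\begin{proof}
For $M\succ0$, the matrix $M-te_0e_0^*$ is positive semidefinite if $te_0^*M^{-1}e_0\le1$, and positive definite if this inequality is strict.

Put $\psi_j=\cosh(\kappa(d-|j|))$. The addition formulas give $(C_0^+\psi)_j=0$ for $j\ne0$, and $(C_0^+\psi)_0=q\sinh\kappa\sinh(\kappa d)=t\psi_0$. So $C^+\psi=0$ and $te_0^*(C_0^+)^{-1}e_0=1$.

Next define $\kappa_s>0$ by $q\cosh\kappa_s=p+s$, and put $\phi_j=\sinh(\kappa_s(d-|j|))$. Here $\phi_d=0$, and the contributions of the two neighbors of site $d$ cancel because of the flipped sign. Thus $(C_0^-+sI)\phi=q\sinh\kappa_s\cosh(\kappa_sd)\,e_0$, and
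\[
G(s)=\frac{\tanh(\kappa_sd)}{\sqrt{(p+s)^2-q^2}}.
\]
Since $(p+s)^2-q^2\ge\mu+s$, this proves \eqref{eq:green}. In particular $tG(0)<1$.
\end{proof}

The quasi-free states $\omega_{C^\pm}$ therefore exist. We next add multiplicities so that occupation probability $p$ corresponds to a \emph{uniform} marginal. For a degree-preserving operator $\bigoplus_ja_j$ on $\Lambda\CC^d$, put
\[
\alpha\Bigl(\bigoplus_ja_j\Bigr)=\bigoplus_ja_j\otimes I_{(h+1)^jh^{d-j}}\in M_D,\qquad D=(2h+1)^d.
\]
This is an injective unital $*$-homomorphism. With $\pi(x)=\alpha(\Lambda(x))$,
\begin{equation}\label{eq:trace}
\tau(\pi(x))=\sum_jp^jq^{d-j}\tr\Lambda^jx=\det(qI+px).
\end{equation}
Let $\cA$ be the subalgebra spanned by the $\pi(x)$ for matrices $x$ on $\CC^A$. Define $\cB$ likewise from $\CC^B$. The hard instances are
\begin{equation}\tag{hard states}
\rho^\pm(X\otimes Y)=\omega_{C^\pm}\bigl(\alpha^{-1}\E_\cA X\otimes\alpha^{-1}\E_\cB Y\bigr).
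\end{equation}
They are states on $\CC^D\otimes\CC^D$, because $\alpha^{-1}\E_\cA$ and $\alpha^{-1}\E_\cB$ are unital and completely positive. Their maps $\Phi^\pm$ and $\Psi^\pm$ take values in $\cA$ and $\cB$, respectively. By \eqref{eq:det},
\begin{equation}\label{eq:pair}
\rho^\pm(\pi(x)\otimes\pi(y))=\det\bigl(I+C^\pm(x\oplus y-I)\bigr).
\end{equation}

\subsection{One instance cannot be scaled, and the other has a small gap}
\begin{lemma}[Deficiency of $\rho^+$]\label{lem:plus}
We have $\dfc(\rho^+)\ge\mu$.
\end{lemma}
\begin{proof}
Let $u$ and $v$ be the normalized restrictions of the null vector $\psi$ to $A$ and $B$. Then $P=I-\pi(I-uu^*)$ and $Q=I-\pi(I-vv^*)$ are orthogonal projections. By \eqref{eq:trace}, $\tau(P)=\tau(Q)=p$. Expanding $P\otimes Q$ into four terms and using \eqref{eq:pair} gives
\[
\rho^+(P\otimes Q)=(u^*C^+u)(v^*C^+v)-|u^*C^+v|^2.
\]
This determinant vanishes because $\psi\in\spanof(u,v)$. Finally, $2p-1=\mu$.
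\end{proof}

\begin{lemma}[Gap of $\rho^-$]\label{lem:minus}
We have $\Delta(\rho^-)\le17\mu^{3/2}d+\frac12$.
\end{lemma}
\begin{proof}
Write $C=C^-$ and $C_0=C_0^-$.

\paragraph{Comparison with the ring without impurity.}
Both diagonal blocks of $C_0$ equal $pI$. By \eqref{eq:det} and \eqref{eq:trace}, $\omega_{C_0}(a\otimes I)=\tau(\alpha(a))$ for all $a\in\alpha^{-1}(\cA)$, and similarly on the second factor. Given $X,Y\in\cP_D$, put $a=\alpha^{-1}\E_\cA X$ and $b=\alpha^{-1}\E_\cB Y$. Then \eqref{eq:jensen} and \eqref{eq:gibbs} give
\[
f_{\rho^-}(X,Y)\ge\log\omega_C(a\otimes b)-\omega_{C_0}(\log(a\otimes b))\ge-\mathrm D(\omega_{C_0}\Vert\omega_C).
\]
The second term of \eqref{eq:entropy} is nonpositive, since $I-C\succeq I-C_0$ and the logarithm is operator monotone. As $f_{\rho^-}(I,I)=0$, we obtain $\Delta(\rho^-)\le\tr C_0(\log C_0-\log C)$.

\paragraph{A scalar integral.}
Use $\log C_0-\log C=\int_0^\infty[(C+sI)^{-1}-(C_0+sI)^{-1}]\,ds$ and the Sherman--Morrison formula. They give
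\[
\Delta(\rho^-)\le\int_0^\infty\frac{tN(s)}{1-tG(s)}\,ds,\qquad N(s)=e_0^*C_0(C_0+sI)^{-2}e_0.
\]
By the spectral theorem, $0\le N\le G$ and $\int_0^\infty N=1$. By \eqref{eq:green}, $tG<1$ and
\[
\frac1{1-tG(s)}\le\frac2{1-t^2G(s)^2}\le\frac{2(\mu+s)}{s+\mu/\cosh^2(\kappa d)}.
\]
On $[0,\mu]$, we use this bound together with $tN\le1$. On $[\mu,\infty)$, the bound is at most $4$. Hence
\[
\Delta(\rho^-)\le4\mu\log\bigl(1+\cosh^2(\kappa d)\bigr)+4t\le8\mu\kappa d+4\mu\log2+4\sqrt\mu.
\]
The claim follows from $\kappa\le2\sqrt\mu/(1-\mu)$ and $\mu\le1/100$.
\end{proof}

\subsection{Each query advances one step}
Say that two states $\rho^\pm$ \emph{agree to depth $T$} if there are subalgebras $\cA_0\subseteq\dots\subseteq\cA_T$ and $\cB_0\subseteq\dots\subseteq\cB_T$ such that, for $0\le k<T$,
\begin{equation}\tag{chain}\label{eq:chain}
\begin{aligned}
\Phi^+(Y)=\Phi^-(Y)&\in\cA_{k+1}&&(Y\in\cB_k),\\
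\Psi^+(X)=\Psi^-(X)&\in\cB_{k+1}&&(X\in\cA_k).
\end{aligned}
\end{equation}

\begin{lemma}[Locality]\label{lem:chain}
The hard states agree to depth $d$.
\end{lemma}
\begin{proof}
Let $A_k$ and $B_k$ be the even and odd sites with $|j|<k$. Let $\cA_k$ be the subalgebra spanned by the $\pi(x)$ with $x-I$ supported on $A_k\times A_k$. Define $\cB_k$ likewise.

Fix $k<d$ and $C=C^\pm$. Take $y$ near $I$ with $y-I$ supported on $B_k\times B_k$. Since $\pi$ is polynomial, such $\pi(y)$ span $\cB_k$. A Schur complement in \eqref{eq:pair} gives
\begin{gather*}
\rho^\pm(\pi(x)\otimes\pi(y))=\det(I+C_{BB}(y-I))\,\det(I+\widetilde C(x-I)),\\
\widetilde C=C_{AA}-C_{AB}JC_{BA},\qquad J=(y-I)(I+C_{BB}(y-I))^{-1}.
\end{gather*}
The block $C_{BB}$ is diagonal, so $J$ is supported on $B_k\times B_k$. It follows that $\widetilde C-pI$ is supported on $A_{k+1}\times A_{k+1}$. The flipped edge has no endpoint with $|j|<k$, so $\widetilde C$ is the same for both signs.

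For $y$ near $I$, the matrix $I-\widetilde C$ is invertible. Put $w=\frac qp(I-\widetilde C)^{-1}\widetilde C$, so that $\pi(w)\in\cA_{k+1}$. By \eqref{eq:trace},
\[
\det(I+\widetilde C(x-I))=\det\bigl((I-\widetilde C)/q\bigr)\,\tau(\pi(w)\pi(x)).
\]
The $\pi(x)$ span $\cA$. Hence $\Phi^+(\pi(y))$ and $\Phi^-(\pi(y))$ are the same multiple of $\pi(w)$. The block $C_{AA}$ is also diagonal, so the same argument applies to $\Psi^\pm$.
\end{proof}

These lemmas already give the lower bound under a \emph{span assumption}: each $X_k$ lies in the subalgebra generated by the earlier answers $\Phi(Y_j)$, and likewise for $Y_k$. Sinkhorn's iteration and Riemannian gradient descent, started at $(I,I)$, satisfy this assumption. By induction, $(X_k,Y_k)\in\cA_k\times\cB_k$ for $k<d$. So these queries have the same error for $\rho^-$ as for $\rho^+$, which is at least $\mu$.

\section{Removing the span assumption}\label{sec:reduction}
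\subsection{A lifting that preserves scaling objectives}
\begin{lemma}[Lifting]\label{lem:lift}
Let $\iota,\jmath:M_D\to M_n$ be bistochastic, and let $\rho$ be a state in dimension $D$. Then $\hat\rho(X\otimes Y)=\rho(\iota^\dagger X\otimes\jmath^\dagger Y)$ defines a state in dimension $n$, with
\[
\hat\Phi=\iota\Phi\jmath^\dagger,\qquad\hat\Psi=\jmath\Psi\iota^\dagger,\qquad\Delta(\hat\rho)\le\Delta(\rho).
\]
\end{lemma}
\begin{proof}
The map $\iota^\dagger\otimes\jmath^\dagger$ is unital and positive, so $\hat\rho$ is a state. The formulas for its maps follow by taking adjoints. Finally,
\[
f_{\hat\rho}(X,Y)=f_\rho(\iota^\dagger X,\jmath^\dagger Y)+[\tau\log\iota^\dagger X-\tau\log X]+[\tau\log\jmath^\dagger Y-\tau\log Y],
\]
and both brackets are nonnegative by \eqref{eq:jensen}.
\end{proof}

To see the link with \citet{C26}, represent a point $x$ of the hyperboloid by $X=x_0I+\sum_ix_i\gamma_i$, where the $\gamma_i$ are anticommuting Hermitian unitaries. Then $\tau\log X=\frac12\log(x_0^2-\sum_ix_i^2)$. If $\iota^\dagger$ erases some of the $x_i$, the first bracket is $\log\cosh$ of the distance from $x$ to the remaining coordinate submanifold.

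\subsection{The black-box reduction}
An isometry $V:\CC^D\to\CC^D\otimes\CC^m$ \emph{intertwines} a subalgebra $\cC$ if $Va=(a\otimes I)V$ for all $a\in\cC$.

\begin{lemma}[Hiding everything outside a subalgebra]\label{lem:hide}
Let $\cC\subseteq M_D$ be a subalgebra, and let $(X_j)$ be at most $T$ Hermitian operators on $\CC^D\otimes\CC^m$. Put $m_0=(TD^2+1)^2(D^4+1)$. There are isometries $V_1,\dots,V_m$ intertwining $\cC$, with orthogonal ranges, such that all but at most $m_0$ of them satisfy $V_i^*X_jV_i\in\cC$ for every $j$.
\end{lemma}
\begin{proof}
It suffices to find one isometry with this property when $m\ge m_0$. Indeed, by counting multiplicities, the orthogonal complement of its range is unitarily equivalent to $\CC^D\otimes\CC^{m-1}$ as a representation of $\cC$. We can then repeat until fewer than $m_0$ copies remain.

Put $s=D^4+1$ and $N=TD^2$. By Carath\'eodory's theorem, $\E_\cC(Z)=\sum_{a=1}^s\lambda_au_a^*Zu_a$ for convex weights $\lambda_a$ and unitaries $u_a$ commuting with $\cC$. Expand $X_j=\sum_lH_l\otimes X_{jl}$ in a Hermitian basis $(H_l)$ of $M_D$. This gives at most $N$ Hermitian matrices $X_{jl}$.

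We now use the construction of \citet{KLV00}. Choose $(N+1)s$ orthonormal vectors $v_i\in\CC^m$ with $v_i^*X_{jl}v_{i'}=0$ for $i\ne i'$. They can be chosen one at a time, since each imposes at most $N+1$ linear conditions on its successors. Tverberg's theorem splits the $(N+1)s$ points $(v_i^*X_{jl}v_i)_{jl}\in\RR^N$ into $s$ classes whose convex hulls share a point $(c_{jl})$. In each class, combine the $v_i$ using the square roots of the convex weights. This gives orthonormal vectors $w_1,\dots,w_s$ with $w_a^*X_{jl}w_b=\delta_{ab}c_{jl}$.

The isometry $V=\sum_a\sqrt{\lambda_a}\,u_a\otimes w_a$ intertwines $\cC$, and $V^*X_jV=\E_\cC(\sum_lc_{jl}H_l)\in\cC$.
\end{proof}

\begin{theorem}[Black-box removal of the span assumption]\label{thm:reduction}
Let $\rho^\pm$ be any states in dimension $D$ that agree to depth $T$. Let $0<\gamma<1$, and put $n=Dm$ with $m=\lceil Tm_0/\gamma\rceil$. For every deterministic algorithm in dimension $n$, there are states $\hat\rho^\pm$ that give identical answers to its first $T$ queries and satisfy
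\[
\Delta(\hat\rho^-)\le\Delta(\rho^-),\qquad\dfc(\hat\rho^+)\ge\dfc(\rho^+)-2\gamma.
\]
\end{theorem}
\begin{proof}
We describe the construction on the first factor. The second is treated identically, with $\jmath,\cB_k,Y_k$ in place of $\iota,\cA_k,X_k$.

\paragraph{Initialization.}
We maintain isometries $V_1,\dots,V_m:\CC^D\to\CC^n$ with orthogonal ranges. Each is either \emph{live}, in which case $\Theta_i$ denotes the identity map, or \emph{frozen} at some level $l$, in which case $\Theta_i=\E_{\cA_l}$. They define a bistochastic map
\[
\iota(a)=\sum_iV_i\Theta_i(a)V_i^*,\qquad\iota^\dagger(X)=\frac1m\sum_i\Theta_i(V_i^*XV_i).
\]
Initially all isometries are live. Call the initial map $\iota_{-1}$.

\paragraph{Answering query $k$.}
Let $(X_k,Y_k)$ be the query, where $0\le k<T$. The $m'$ live isometries identify their joint range with $\CC^D\otimes\CC^{m'}$. Apply Lemma~\ref{lem:hide} there, to $\cA_k$ and the compressions of $X_0,\dots,X_k$. Replace the live isometries by the new ones, and freeze the exceptional ones at level $k$. The resulting map $\iota_k$ satisfies
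\begin{equation}\tag{invariants}\label{eq:inv}
\iota_k=\iota_{k-1}\text{ on }\cA_k,\qquad\iota_k^\dagger X_j\in\cA_k\quad(j\le k).
\end{equation}
The first property holds because the new isometries intertwine $\cA_k$ and have the same joint range. The second holds term by term. We answer with
\[
\bigl(\iota_k\Phi^\pm(\jmath_k^\dagger Y_k),\ \jmath_k\Psi^\pm(\iota_k^\dagger X_k)\bigr),
\]
which does not depend on the sign, by \eqref{eq:chain}.

\paragraph{Two fixed states realize the answers.}
Let $\hat\rho^\pm$ be the liftings by $\iota=\iota_{T-1}$ and $\jmath=\jmath_{T-1}$. The first property in \eqref{eq:inv} gives $\E_{\cA_k}\iota_k^\dagger=\E_{\cA_k}\iota_{k-1}^\dagger$. The second then gives $\iota_k^\dagger X_j=\iota_{k-1}^\dagger X_j$ for $j<k$. Hence $\iota^\dagger X_k=\iota_k^\dagger X_k$ for every $k$. Also $\iota=\iota_k$ on $\cA_{k+1}$, and this algebra contains $\Phi^\pm(\jmath_k^\dagger Y_k)$. The same holds on the second factor. By Lemma~\ref{lem:lift}, every answer is exact for both states.

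\paragraph{Gap and deficiency.}
Lemma~\ref{lem:lift} gives the bound on the gap. Let $P,Q$ attain $\dfc(\rho^+)$. Put $\hat P=\sum_{i\text{ live}}V_iPV_i^*$, and define $\hat Q$ likewise. Then $\iota^\dagger\hat P$ and $\jmath^\dagger\hat Q$ are multiples of $P$ and $Q$, so $\hat\rho^+(\hat P\otimes\hat Q)=0$. At most $Tm_0\le\gamma m$ isometries are frozen on each factor. Thus $\tau(\hat P)\ge\tau(P)-\gamma$ and $\tau(\hat Q)\ge\tau(Q)-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $h$ with $2\eps\le\mu\le3\eps$, and let $d=T$. Then $h\ge50$ and $d\ge2$. Since $17\cdot3^{3/2}<90$, Lemma~\ref{lem:minus} gives $\Delta(\rho^-)\le\Delta/2+1/2\le\Delta$. By Lemma~\ref{lem:chain}, Theorem~\ref{thm:reduction} applies. Take $\gamma=\eps/4$ and $\rho=\hat\rho^-$.

By Lemmas~\ref{lem:def} and~\ref{lem:plus}, every point has error at least $3\eps/2$ for $\hat\rho^+$. The error at a query is determined by the answer, so the first $T$ queries have error at least $3\eps/2$ for $\rho$ too. The bound on $n$ follows from $D=\mu^{-T}$.
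\end{proof}

\subsection{Randomized and parallel algorithms}
We use the following concentration bound \citep[Corollary~17]{MM13}. Equip a product of unitary groups, each of size at least $m$, with Haar measure and the $\ell_2$-sum of the Frobenius metrics. A real $L$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-ms^2/12L^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
We may assume $\delta\le\eps/10$ and fix the algorithm's random seed. Take $\rho^\pm$ as in the preceding proof. Lift them by $\iota(a)=U(a\otimes I_m)U^*$, with $U$ Haar distributed, and by an independent copy $\jmath$. Then $\Delta(\hat\rho^-)\le\Delta$ and $\dfc(\hat\rho^+)\ge2\eps$. In round $k=0,\dots,T-1$, consider the \emph{ideal} answers
\[
\bigl(\iota\Phi^\pm(\E_{\cB_k}\jmath^\dagger Y),\ \jmath\Psi^\pm(\E_{\cA_k}\iota^\dagger X)\bigr).
\]
They depend only on $\iota|_{\cA_{k+1}}$ and $\jmath|_{\cB_{k+1}}$.

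Let $X$ be queried in round $k$ of this ideal interaction, and put $Z=\E_{\cA_k}\iota^\dagger X$. Replace $U$ by $UV$, where $V$ is an independent Haar unitary in the commutant of $\cA_k\otimes I$. This changes neither the law of $U$ nor the matrices $X,Z$. It turns $Z^{-1/2}(\iota^\dagger X)Z^{-1/2}$ into
\[
\tfrac1m\tr_{\CC^m}(V^*\widetilde XV),\qquad\widetilde X=(Z^{-1/2}\otimes I)U^*XU(Z^{-1/2}\otimes I).
\]
The mean over $V$ is $I$. Since $\widetilde X\succeq0$ has trace $Dm$, each entry is $2D$-Lipschitz in $V$ for the operator norm. The matrix $V$ ranges over a product of unitary groups of size at least $m$. Take $m$ large. By concentration and a union bound, with probability at least $9/10$ every query satisfies $\iota^\dagger X\approx_\delta Z$, and likewise for $Y$.

On this event, the ideal answers are $\delta$-accurate for both $\hat\rho^+$ and $\hat\rho^-$. The scaled marginals of the two states are then related by $\approx_{4\delta}$, so their errors differ by at most $e^{4\delta}-1<\eps$. Thus every query has error greater than $\eps$ for $\hat\rho^-$. The required oracle for $\hat\rho^-$ returns the ideal answer when it is $\delta$-accurate, and the exact answer otherwise.
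\end{proof}

\section{A lower bound in polynomial dimension}\label{sec:poly}
We now plant a deficiency in a Gaussian state and limit how quickly queries can approach it. The recursive use of truncated likelihood ratios is in the spirit of \citet{SER18}.

Throughout this section, $n$ is a large multiple of $6$ and $T=\lfloor n^{1/3}\rfloor+1$. Norms and inner products are Frobenius, and $\cH$ is the real space of Hermitian $n\times n$ matrices.

\subsection{The planted instance}
Split $\CC^n=L_0\oplus L_1$ into coordinate subspaces of dimensions $n/3$ and $2n/3$. Write $X_{ij}$ for the block of $X$ with rows in $L_i$ and columns in $L_j$. For $U$ supported on block $10$, put $X^U=(I+U)^*X(I+U)$. Then
\[
X^U_{11}=X_{11},\quad X^U_{10}=X_{10}+X_{11}U,\quad X^U_{00}=X_{00}+X_{01}U+U^*X_{10}+U^*X_{11}U.
\]
Let $\Pi$ project onto $(L_1\otimes L_1)^\perp$. For a pair $u=(U,V)$ of such matrices, define
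\[
g_u=(I+U)\otimes(I+V),\qquad S_u(Z)=\Pi g_u^*Zg_u\Pi.
\]
Note that $g_ug_{u'}=g_{u+u'}$.

Draw the real and imaginary parts of the entries of $u$ independently and uniformly from $[0,1/n]$. Then $g_u^{\pm1}$ have operator norm at most $4$. Let $N$ be an independent standard Gaussian vector in $\cH\otimes\cH$, and put
\begin{equation}\tag{planted state}
B=I+\frac N{4n^2},\qquad R=g_u\Pi B\Pi g_u^*,\qquad\rho\propto R+25e^{-n^2}I.
\end{equation}
The event $\mathcal E=\{\norm N\le2n^2\}$ has probability $1-o(1)$, and the hard distribution is the law of $\rho$ given $\mathcal E$. On this event, $\frac12I\preceq B\preceq\frac32I$, $\norm B\le2n$ and $\tr R\le24n^2$. Hence $\rho\succeq e^{-n^2}I/n^2$, and $\log\tau(X)\ge\tau(\log X)$ gives $\Delta(\rho)\le n^2$. Moreover, $R$ vanishes on $(g_u^*)^{-1}(L_1\otimes L_1)$, so $\dfc(R/\tr R)\ge1/3$.

\subsection{Transversal queries}
For $0<\theta\le1$, call a subspace $\cX\subseteq\cH$ \emph{$\theta$-transversal at $U$} if every $X$ in its complex span satisfies
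\[
\theta\norm{X^U_{11}}\le\norm{X^U_{10}},\qquad\theta\norm{X^U_{10}}\le\norm{X^U_{00}}.
\]
Taking adjoints gives the same inequalities with $01$ in place of $10$.

\begin{lemma}[Random points are transversal]\label{lem:smallball}
Fix $\cX$ with $\dim\cX\le T$. Let $U$ be uniform in a coordinate cube of side $\delta\le1$, and let $0<\eta\le e^{-n}$. Then $\cX$ is $\eta\delta$-transversal at $U$, except with probability at most $\eta^{n/10}$.
\end{lemma}
\begin{proof}
Let $U_0$ be the lower corner of the cube, and put $J=I_{L_0}\oplus\delta I_{L_1}$. Replacing $X$ by $JX^{U_0}J$ reduces the claim to $U_0=0$ and $\delta=1$. In that case $\norm U\le n$.

Let $U'$ consist of at least $n/6$ columns of the block $U$. For fixed $F_0,F_1$ with at most $n$ rows and $\norm{F_0}^2+\norm{F_1}^2=1$, and for $s<1/2$, we claim that
\begin{equation}\label{eq:smallball}
\Pr\bigl[\norm{F_0+F_1U'}\le s\bigr]\le(64n^4s^2)^{n/6}.
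\end{equation}
If $\norm{F_1}\le1/(4n)$, the event is empty. Otherwise $F_1$ has an entry of modulus at least $1/(4n^2)$. Condition on all rows of $U'$ except the one multiplying that entry. Each entry of this row must then lie in a disc of radius $4n^2s$, which proves the claim.

For a fixed unit pair $(X_{10},X_{11})$, it follows that $\norm{X^U_{10}}\le2\eta$ has probability at most $(n^{O(1)}\eta)^{n/6}$. For a fixed unit $X$, the event $\norm{X_{00}^U}\le4n\eta$ obeys the same bound. Indeed, it is empty if all entries outside block $00$ have modulus at most $n^{-4}$. Otherwise, split $L_0=L'\oplus L''$ into coordinate halves so that a larger entry lies in the submatrix $\widetilde X$ with rows in $L'\oplus L_1$ and columns in $L''\oplus L_1$. The $(L',L'')$ block of $X^U_{00}$ is
\[
\binom{I}{U'}^{\!*}\widetilde X\binom{I}{U''},
\]
where $U'$ and $U''$ are independent. Apply \eqref{eq:smallball} to each in turn, with $s^2=4n^5\eta$.

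The maps $(X_{10},X_{11})\mapsto X^U_{10}$ and $X\mapsto X^U_{00}$ have norm at most $4n^2$. As $X$ ranges over the complex span of $\cX$, their domains have real dimension at most $2T$. Take nets of mesh $\eta/(4n^2)$ and size $(n^{O(1)}/\eta)^{2T}$ in the two unit spheres. By a union bound, outside an event of probability $\eta^{n/10}$, every such $X$ satisfies $\norm{X^U_{10}}\ge\eta\norm{X_{11}}$ and $\norm{X^U_{00}}\ge2n\eta\norm X\ge\eta\norm{X^U_{10}}$.
\end{proof}

\begin{lemma}[Measurements by transversal queries]\label{lem:measure}
Let $\cX,\cY$ have dimension at most $T$ and be $\theta$-transversal at $U,V$, respectively. Put $\cZ^1=\cH\otimes\cY$ and $\cZ^2=\cX\otimes\cH$.
\begin{enumerate}
\item[(a)] If both components of $u'-u$ have norm at most $\theta/n$, then $\frac12\norm{S_uZ}\le\norm{S_{u'}Z}\le2\norm{S_uZ}$ for $Z\in\cZ^1\cup\cZ^2$.
\item[(b)] For $Z\in\cZ^1+\cZ^2$, we have $\theta^4\norm Z/128\le\norm{S_uZ}\le16\norm Z$.
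\item[(c)] The bilinear form $\inner{S_uZ}{S_uZ'}$ on $\cZ^1\times\cZ^2$ has rank at most $18T^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $Z$ by $g_u^*Zg_u$ reduces to $u=0$, at the cost of a factor $16$ in (b). Index the blocks of $Z$ by $(ij,i'j')$. The map $S_0$ retains the nine blocks with $ii'=jj'=0$.

(a) By symmetry, take $Z\in\cZ^1$. Expand its first factor in matrix units. Transversality shows that changing $i'$ or $j'$ from $0$ to $1$ increases the norm of a block by a factor of at most $1/\theta$. Hence $\norm{Z\Pi}=\norm{\Pi Z}=O(\theta^{-1})\norm{S_0Z}$ and $\norm Z=O(\theta^{-2})\norm{S_0Z}$. The matrix $H=g_{u'}-I$ has operator norm at most $3\theta/n$. So
\[
S_{u'}Z-S_0Z=\Pi H^*Z\Pi+\Pi ZH\Pi+\Pi H^*ZH\Pi
\]
has norm $O(1/n)\norm{S_0Z}$.

(b) On the complex span of $\cX$, we have $\norm X\le2\theta^{-2}\norm{X_{00}}$. There is therefore a linear projection $P_\cX$ onto that span which has norm at most $2\theta^{-2}$ and depends only on block $00$. Define $P_\cY$ likewise. For $Z\in\cZ^1+\cZ^2$,
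\[
Z=(P_\cX\otimes\mathrm{id}+\mathrm{id}\otimes P_\cY-P_\cX\otimes P_\cY)Z.
\]
This operator has norm at most $8\theta^{-4}$ and depends only on retained blocks. That proves the lower bound, and the upper bound is immediate.

(c) In a retained block, the two arguments lie in $(M_n)_{ij}\otimes\cY_{i'j'}$ and $\cX_{ij}\otimes(M_n)_{i'j'}$, with complex spans understood. The orthogonal projections onto these spaces commute, and their product has complex rank at most $T^2$. Sum over the nine blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
Fix the algorithm's random seed, and prepend the query $(I,I)$. Let $\cX_k,\cY_k$ be the spans of the first $k$ queries, padded by a fixed rule to nested spaces of dimension $k$. We reveal $\tr(RZ)=\inner B{S_uZ}$ for all $Z\in\cH\otimes\cY_k+\cX_k\otimes\cH$. This determines the first $k$ answers for $\rho$. Extend the algorithm arbitrarily to transcripts that no state produces. Probabilities below are not conditioned on $\mathcal E$.

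\paragraph{Coordinates for the transcript.}
Query $j$ adds the two orthogonal spaces
\[
\cX_{j-1}^\perp\otimes(\cY_j\ominus\cY_{j-1})\quad\text{(type 1)},\qquad(\cX_j\ominus\cX_{j-1})\otimes\cY_j^\perp\quad\text{(type 2)}.
\]
Choose orthonormal bases $(Z_i)$ of these spaces by a fixed rule. After $k$ queries, the transcript is a vector $y=(\inner B{S_uZ_i})_i$ of fixed length $\ell\le2Tn^2$. Each $Z_i$ is a function of earlier coordinates, and $\cX_{k+1},\cY_{k+1}$ are functions of $y$.

Let $\Gamma_u$ be the Gram matrix of the $S_uZ_i$. Obtain $\Gamma_u^\circ$ from it by setting to zero the entries between different types. Multiplying conditional Gaussian densities shows that, wherever $\Gamma_u$ is invertible, $y$ has the usual Gaussian density with covariance $\Gamma_u/(4n^2)^2$. Thus its density given $u$ satisfies
\[
\mathsf p_u(y)\le(4n^2)^\ell(2\pi)^{-\ell/2}(\det\Gamma_u)^{-1/2}.
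\]

\paragraph{Comparison with a rounded instance.}
We define $\theta_k$ recursively from $\theta_0=1$. Call $(u,y)$ \emph{good} if $\cX_k,\cY_k$ are $\theta_k$-transversal at $U,V$ and $y^\top\Gamma_u^{-1}y\le4n^2$. Given transversality, the last condition always holds on $\mathcal E$, since its left side is at most $\norm B^2$.

Partition $[0,1/n]$ into equal intervals of length $\delta_k\in[\theta_k/(2n^2),\theta_k/n^2]$, and round $u$ down to $u'$. In a reference experiment, answer each $Z_i$ of type $a$ by $n\inner{N_a}{S_{u'}Z_i}$, where $N_1,N_2$ are independent standard Gaussians. Wherever $\Gamma^\circ_{u'}$ is invertible, its density is
\[
\mathsf q_{u'}(y)=(2\pi n^2)^{-\ell/2}(\det\Gamma^\circ_{u'})^{-1/2}\exp\bigl(-y^\top(\Gamma^\circ_{u'})^{-1}y/(2n^2)\bigr).
\]
Suppose $(u,y)$ is good. Lemma~\ref{lem:measure}(a) gives $\frac14\Gamma_u^\circ\preceq\Gamma^\circ_{u'}\preceq4\Gamma^\circ_u$. Since $\Gamma_u\preceq2\Gamma_u^\circ$, the exponential factor is at least $e^{-16}$. By (c), all but $36T^2$ eigenvalues of $(\Gamma_u^\circ)^{-1}\Gamma_u$ equal one. By (b), the others are $\Omega(\theta_k^8)$. Therefore, for an absolute constant $c\ge1$,
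\begin{equation}\tag{likelihood ratio}\label{eq:lr}
\mathsf p_u(y)\le K_k\,\mathsf q_{u'}(y),\qquad K_k=n^{cTn^2}\theta_k^{-cT^2}.
\end{equation}

\paragraph{The inductive step.}
Put $\eta_k=(nK_k)^{-10/n}\le e^{-n}$ and $\theta_{k+1}=\eta_k\delta_k$. In the reference experiment, $u$ is uniform in its cube given $u'$ and $y$. By Lemma~\ref{lem:smallball} and \eqref{eq:lr}, the true probability that $(u,y)$ is good but $\cX_{k+1}$ or $\cY_{k+1}$ fails to be $\theta_{k+1}$-transversal is at most $2K_k\eta_k^{n/10}=2/n$.

So with probability $1-o(1)$, the event $\mathcal E$ holds and $\cX_T,\cY_T$ are $\theta_T$-transversal. The numbers $r_k=\log(1/\theta_k)$ obey
\[
r_{k+1}\le(1+10cT^2/n)\,r_k+O(Tn\log n).
\]
Because $T^3=O(n)$, this gives $r_T=O(T^2n\log n)=o(n^2)$.

\paragraph{Transversal queries have large error.}
On this event, let $Z=X\otimes Y$ for any query $(X,Y)$. Since $S_uZ\succeq0$ and $B\succeq I/2$, Lemma~\ref{lem:measure}(b) gives
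\[
\tr(RZ)\ge\tfrac12\norm{S_uZ}\ge\frac{\theta_T^4}{256n}\tr Z=e^{-o(n^2)}\tr Z.
\]
The term $25e^{-n^2}I$ therefore carries an $o(1)$ fraction of the scaled state. Lemma~\ref{lem:def}, applied to $R/\tr R$, gives $\err_\rho(X,Y)\ge1/3-o(1)>1/4$. Conditioning on $\mathcal E$ changes probabilities by $o(1)$.\qed

\section{The upper bounds}\label{sec:upper}
The operator algorithm solves the box-constrained Newton subproblems of \citet{CMTV17} and \citet{AGLOW18} by accelerated gradient descent. The matrix algorithm uses momentum directly. Earlier accelerated methods for the commutative problem, with dimension-dependent bounds, include those of \citet{ALOW17} and \citet{JJST22}.

\subsection{Local moves}
We work with $F(X,Y)=\rho(X\otimes Y)-\tau(\log X)-\tau(\log Y)$. It satisfies $F(I,I)=1$ and $F\ge1+f_\rho\ge1-\Delta$.

Give pairs $H=(H_1,H_2)$ of Hermitian matrices the inner product $\tau(H_1H_1')+\tau(H_2H_2')$, with norm $\norm\cdot$. Let $\norm H_\infty$ be the larger of the two operator norms, and put $\norm H_1=\tau|H_1|+\tau|H_2|$ and $\cK_r=\{H:\norm H_\infty\le r\}$. At a point $(X,Y)$, set
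\[
\sigma=(X\otimes Y)^{1/2}\rho\,(X\otimes Y)^{1/2},\qquad M=(X^{1/2}\Phi(Y)X^{1/2},\ Y^{1/2}\Psi(X)Y^{1/2}).
\]
With $\one=(I,I)$, we have $2|\tr\sigma-1|\le\norm{M-\one}_1$, and hence $\err_\rho(X,Y)\le\norm{M-\one}_1$.

A \emph{move by $H$} leads to $(X^{1/2}e^{H_1}X^{1/2},Y^{1/2}e^{H_2}Y^{1/2})$. It changes $F$ by $\varphi(H)=\sigma(e^{Z_H}-I)-\inner\one H$, where $Z_H=H_1\otimes I+I\otimes H_2$. Define the convex quadratic $m(H)=\inner{M-\one}H+\sigma(Z_H^2)$. Since $z+z^2/3\le e^z-1\le z+z^2$ for $|z|\le1$,
\begin{equation}\tag{model}\label{eq:model}
3m(H/3)\le\varphi(H)\le m(H)\qquad(H\in\cK_{1/2}).
\end{equation}

To \emph{clip at level $c\ge1$}, move by $H=(-\log\max(M_1/c,1),0)$, and then do the same on the second factor. The first move replaces $M_1$ by $\min(M_1,c)$. The second decreases $Y$, so it cannot increase $M_1$. Hence $\norm M_\infty\le c$ afterwards. Each move lowers $F$ by at least $(c-1)\norm H_1$, because $x-c\ge c\log(x/c)$.

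\begin{lemma}[Finishing]\label{lem:finish}
Suppose $\tr\sigma\le2$ and $\varphi\ge-\eps/4$ on $\cK_{1/2}$. Then $J=\lceil24/\eps\rceil$ queries find a point of error at most $\eps$. If $\rho,X,Y$ are diagonal, the hypothesis is needed only for diagonal $H$.
\end{lemma}
\begin{proof}
Repeatedly move by $-\operatorname{sign}(M-\one)/(2J)$, recomputing $M$ each time. For $J$ steps, the iterates satisfy $X'\approx_{1/2}X$ and $Y'\approx_{1/2}Y$. Each is thus one move in $\cK_{1/2}$ away from the start, and has $\tr\sigma\le6$. By \eqref{eq:model}, a step from a point of error greater than $\eps$ changes $F$ by less than $-\eps/(2J)+6/J^2\le-\eps/(4J)$. So $J$ such steps contradict the hypothesis. Diagonal data remain diagonal throughout.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\paragraph{Operator scaling.}
Start at $(I,I)$ and clip at level $1$. Then $\sigma(Z_H^2)\le2\norm H^2$, so $m$ is $4$-smooth. Its gradient requires $\Phi(Y^{1/2}H_2Y^{1/2})$ and $\Psi(X^{1/2}H_1X^{1/2})$. By linearity, one query supplies both, after adding a multiple of $(X,Y)$ to make the arguments positive definite.

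On $\cK_{1/2}$ we have $\norm H^2\le1/2$. So $j$ accelerated projected gradient steps from $0$ minimize $m$ there to within $4/(j+1)^2$ \citep[Theorem~4.4]{BT09}. Take $j=\lceil10/\sqrt\eps\rceil$. If the result has $m(H)\le-\eps/24$, move by $H$, clip again, and repeat. This happens at most $24\Delta/\eps$ times. Otherwise $m\ge-\eps/12$ on $\cK_{1/2}$, and Lemma~\ref{lem:finish} applies by \eqref{eq:model}. The total is $O(\Delta/\eps^{3/2})$ queries.

\paragraph{Matrix scaling.}
Clip once at level $1$, and keep the resulting point as the origin. On diagonal moves $z\in\RR^{2n}$, the function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi\ge-\Delta$. Its gradient is $M(z)-\one$, and its Hessian is at most $2\norm{M(z)}_\infty$. Put
\[
r=16\Delta/\eps,\qquad\lambda=r^{-2},\qquad\beta=1/(8r),\qquad\varphi_\lambda=\varphi+\tfrac\lambda2\norm\cdot^2,
\]
and let $z^*$ minimize $\varphi_\lambda$ on $\cK_r$.

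Clipping at level $2$ preserves $\cK_r$, since in this box a coordinate equal to $-r$ has marginal at most $1$. It does not increase $\varphi_\lambda$, since each move raises the regularizer by at most $\lambda r\norm H_1\le\norm H_1$. From $z_0=v_0=0$, iterate
\begin{align*}
w_k&=(1-\beta)z_k+\beta v_k,\\
v_{k+1}&=\operatorname*{argmin}_{v\in\cK_r}\ \inner{\nabla\varphi(w_k)}v+\tfrac\lambda2\norm v^2+4\beta\norm{v-v_k}^2,
\end{align*}
and obtain $z_{k+1}$ by clipping $\tilde z=(1-\beta)z_k+\beta v_{k+1}$ at level $2$.

Both $w_k$ and $\tilde z$ are within $1/4$ of $z_k$ in $\norm\cdot_\infty$. So $\norm M_\infty\le2e^{1/2}\le4$ on the segment between them, and $\varphi$ is $8$-smooth there. Combine this with convexity of $\varphi$ and strong convexity of the subproblem:
\[
\varphi_\lambda(z_{k+1})\le(1-\beta)\varphi_\lambda(z_k)+\beta\bigl[\varphi_\lambda(z^*)+4\beta\norm{z^*-v_k}^2-(4\beta+\tfrac\lambda2)\norm{z^*-v_{k+1}}^2\bigr].
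\]
Since $8\beta^2\le(1-\beta)\lambda$, the potential $\varphi_\lambda(z_k)-\varphi_\lambda(z^*)+\beta(4\beta+\frac\lambda2)\norm{z^*-v_k}^2$ contracts by $1-\beta$ per step. It starts below $2\Delta$. After $O(r\log r)$ queries we therefore have $z\in\cK_r$ with $\varphi_\lambda(z)\le\varphi_\lambda(z^*)+\eps/8$ and $\norm{M(z)}_\infty\le2$.

For diagonal $H\in\cK_{1/2}$, the point $(z+H)/(1+\frac1{2r})$ lies in $\cK_r$. Convexity and $\varphi_\lambda(0)=0$ give $\varphi_\lambda(z+H)\ge\varphi_\lambda(z^*)-\Delta/(2r)$. The regularizer at $z+H$ exceeds that at $z$ by at most $3/(2r)$. Hence
\[
\varphi(z+H)-\varphi(z)\ge-\eps/8-2\Delta/r=-\eps/4,
\]
and Lemma~\ref{lem:finish} completes the proof.\qed

\section{Perspectives}
The tight bound is dimension-independent, and its hard instances have dimension exponential in the number of queries. Theorem~\ref{thm:poly} works in polynomial dimension, but we do not expect its exponents to be sharp. The joint dependence on $n$, $\Delta$ and $\eps$ remains open. We also have not proved the exponent $3/2$ for randomized algorithms with an exact oracle.

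Our lower bounds pass to problems that contain operator scaling, such as tensor scaling of mixed states. They do not pass to special cases such as frame scaling, where one of the two algebras is commutative. It would be interesting to know which side of the separation those problems fall on.

\end{document}
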